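# WELL-POSED PARAMETERS OF BILEVEL EQUILIBRIUM PROBLEMS: FROM $G_\delta$ SETS TO COANALYTIC SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Khanh and Van characterized well-posedness of problems with equilibrium constraints by measures of noncompactness, using level closedness in place of semicontinuity. We determine how far this extends to problems with a parameter in $[0,1]$. Consider bilevel equilibrium problems on the unit ball of a separable Banach space $E$ that are solvable for every parameter, have level closed bifunctions, and have a lower-level bifunction $f$ concave in its first variable. Their sets of well-posed parameters are exactly the dense $G_\delta$ sets if $0<\dim E<\infty$, the Borel sets if $E$ is reflexive and infinite dimensional, and the coanalytic sets if $E$ is not reflexive. In the second case one obtains exactly the $F_{\sigma\delta}$ sets for upper semicontinuous $f$, and the $G_\delta$ sets for Lipschitz $f$. In the third case every coanalytic set occurs with Lipschitz data that satisfy the noncompactness condition at every parameter. If the upper level instead minimizes a lower pseudocontinuous function, an exact criterion survives and the set is always $G_\delta$.

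**Keywords.** Equilibrium constraints, parametric well-posedness, level closedness, pseudocontinuity, measure of noncompactness, reflexivity, coanalytic sets

**Mathematics Subject Classifications** 49K40, 90C31, 46B10, 03E15.

## 1 Introduction.

Tikhonov [15] called a minimization problem well-posed when its minimizing sequences converge to the solution. Furi and Vignoli [7] treated problems with many solutions through the measure of noncompactness of approximate solution sets, and Zolezzi [16] allowed the data to vary along the sequence. These ideas were carried to problems with variational inequality and equilibrium constraints in [5, 11], and to pseudocontinuous objectives in [12]. Anh, Khanh and Van [3] introduced level closedness. Under such hypotheses they proved that well-posedness is equivalent to the vanishing of a measure of noncompactness. They did so for parametric quasiequilibrium problems (Theorem 3.3) and for bilevel problems without an exterior parameter (Theorems 5.3 and 6.3). Later work includes well-posedness criteria for bilevel vector problems [1] and sufficient conditions for their parametric stability [2].

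It is natural to ask for a criterion covering both features, that is, for parametric bilevel problems. A criterion of the kind used in [3] holds on a $G_\delta$ set of parameters. We therefore ask which sets can be the set $W$ of parameters at which a bilevel problem is well-posed. We know of no earlier determination of these sets. For solvable problems with level closed data and a convex lower level, on the unit ball of a separable Banach space, we give the complete answer (Theorem 6.1). It shows three limits of the theory in [3].

* The optimization problem is treated in [3] as a special case of the equilibrium problem. With a parameter the two separate. For the first, $W$ is always $G_\delta$ and has a simple description. For the second, $W$ can be any coanalytic set, even with Lipschitz data.
* For these convex equilibrium problems, $W$ is always Borel if and only if the space is reflexive. In a nonreflexive space the noncompactness condition can hold at every parameter, and every individual problem can be well-posed, while $W$ is empty or not Borel.
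* Giving up semicontinuity has an exact price. In an infinite dimensional reflexive space, upper semicontinuous lower-level data produce the $F_{\sigma\delta}$ sets, as continuous data do. Level closed data produce all Borel sets.

The closest negative result known to us is due to Bolte, Le, Pauwels and Vaiter [4]. They realize lower semicontinuous functions as value functions of smooth bilevel programs, and observe that bilevel programs can lead to non-Borel constraint sets. Their work concerns values and complexity rather than well-posedness. That nonreflexivity lets convex objects encode analytic sets is known from Kaufman's work on norm-attaining functionals [9]. Our density arguments follow Fort [6].

Section 2 collects properties of approximate solution sets. Section 3 treats an optimization upper level and section 4 an equilibrium upper level. Section 5 contains the main constructions and section 6 the classification. We first state the problems.

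Let $X$ and $\Lambda$ be complete separable metric spaces. Let $K_1,K_2:X\times\Lambda\to2^X$, $f,F:X\times X\times\Lambda\to\mathbb R$ and $g:X\times\Lambda\to\mathbb R$. The lower-level solution map is
$$S(\lambda)=\{x\in K_1(x,\lambda)\mid f(x,y,\lambda)\ge0\ \ \forall y\in K_2(x,\lambda)\}.$$
For $\lambda\in\Lambda$ we consider

$(\mathrm{EPEC}_\lambda)$  find $x\in S(\lambda)$ such that $F(x,y,\lambda)\ge0$ for all $y\in S(\lambda)$;

$(\mathrm{OPEC}_\lambda)$  minimize $g(x,\lambda)$ subject to $x\in S(\lambda)$.

For the second problem we put $F(x,y,\lambda)=g(y,\lambda)-g(x,\lambda)$. The families are denoted by (EPEC) and (OPEC), and the solution set at $\lambda$ by $\mathrm{Sol}(\lambda)$. This is the form of bilevel problem used in [13], with a parameter added. In [3] the upper level also chooses a variable $p\in Y$ that enters the lower level. That case is obtained by taking $X\times Y$ as decision space, $K_i\times Y$ as constraints, and a singleton as $\Lambda$.

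**Definition 1.1** A point $x\in K_1(x,\lambda)$ is an *$\varepsilon$-solution at $\lambda$* if
$$f(x,y,\lambda)+\varepsilon\ge0\ \ \forall y\in K_2(x,\lambda),\qquad F(x,y,\lambda)+\varepsilon\ge0\ \ \forall y\in S(\lambda).$$
A sequence $\{x_n\}$ is *approximating at $\lambda$* if $x_n$ is an $\varepsilon_n$-solution at $\lambda_n$, for some $\lambda_n\to\lambda$ and $\varepsilon_n\to0^+$.

**Definition 1.2** The family is *well-posed at $\lambda$* if $\mathrm{Sol}(\lambda)\neq\emptyset$ and every approximating sequence at $\lambda$ has a subsequence converging to a point of $\mathrm{Sol}(\lambda)$. The set of such $\lambda$ is $W$. If this is required only for $\lambda_n\equiv\lambda$, we say that the *individual problem* at $\lambda$ is well-posed.

## 2 Level closedness and approximate solution sets.

**Definition 2.1** ([3, 12]) Let $Z$ be a metric space and $\varphi:Z\to\mathbb R$.

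(i) $\varphi$ is *level closed* if $z_n\to z$, $\varepsilon_n\to0^+$ and $\varphi(z_n)+\varepsilon_n\ge0$ imply $\varphi(z)\ge0$. In [3] this is called upper $0$-level closedness with respect to id.

(ii) $\varphi$ is *lower pseudocontinuous* if $t<\liminf\varphi(z_n)$ whenever $z_n\to z$ and $t$ is a value of $\varphi$ with $t<\varphi(z)$.

Condition (i) says that each point where $\varphi<0$ has a neighborhood on which $\sup\varphi<0$. Upper semicontinuous (usc) functions satisfy it. Under (ii), the set $\{\varphi\le t\}$ is closed for every value $t$ of $\varphi$.

**Definition 2.2** A family is *admissible* if

(a) $K_1$ has closed graph, $K_2$ is lower semicontinuous (lsc) and $f$ is level closed;

(b) $F$ is level closed on $X\times X\times\Lambda$ in the case of (EPEC), and $g$ is lower pseudocontinuous on $X\times\Lambda$ in the case of (OPEC);

(c) $\mathrm{Sol}(\lambda)\ne\emptyset$ for all $\lambda$.

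It is *convex on $E$* if, in addition, $\Lambda=[0,1]$, $X$ is the closed unit ball of a separable Banach space $E\neq\{0\}$, $K_1\equiv K_2\equiv X$, and each $f(\cdot,y,\lambda)$ is concave.

The basic convex example is $f(x,y,\lambda)=h(y,\lambda)-h(x,\lambda)$, with $h$ continuous and convex in its first variable. We then say that the lower level *minimizes $h$*.

Let $\gamma(M)$ be the Hausdorff measure of noncompactness, that is, the infimum of the $r$ such that finitely many balls of radius $r$ cover $M$. The Kuratowski measure lies between $\gamma$ and $2\gamma$ and would serve equally well. Let $\Pi(\lambda,\delta)$ be the set of all $\delta$-solutions at parameters $\lambda'$ with $d(\lambda',\lambda)\le\delta$. Put
$$N=\{\lambda\mid\gamma(\Pi(\lambda,\delta))\to0\text{ as }\delta\to0^+\},\qquad A(\lambda)=\bigcap_{\delta>0}\mathrm{cl}\,\Pi(\lambda,\delta).$$
Thus $N$ is the set where the noncompactness condition holds, and $A(\lambda)$ is the set of limits of approximating sequences at $\lambda$. For $C\subseteq X\times\Lambda$ let
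$$A^-[C]=\{\lambda\in N\mid(x,\lambda)\in C\text{ for some }x\in A(\lambda)\}.$$

**Lemma 2.1** *For an admissible family the following hold.*

(i) *$N$ is a $G_\delta$ set. It consists of the $\lambda$ at which every approximating sequence has a convergent subsequence.*

(ii) *$S$ has closed graph and $\mathrm{Sol}(\lambda)\subseteq A(\lambda)\subseteq S(\lambda)$.*

(iii) *$W=\{\lambda\in N\mid A(\lambda)\subseteq\mathrm{Sol}(\lambda)\}$.*

(iv) *If $C$ is closed, then $A^-[C]$ is closed in $N$.*

*Proof.* (i) If $d(\lambda',\lambda)\le\delta/2$, then $\Pi(\lambda',\delta/2)\subseteq\Pi(\lambda,\delta)$. So the sets $\{\lambda\mid\gamma(\Pi(\lambda,\delta))<1/k\text{ for some }\delta\}$ are open, and their intersection is $N$.

An approximating sequence at $\lambda$ lies eventually in each $\Pi(\lambda,\delta)$. If $\lambda\in N$, it is therefore totally bounded and has a convergent subsequence. If $\lambda\notin N$, there is $r>0$ with $\gamma(\Pi(\lambda,\delta))>r$ for all $\delta$. We can then choose $x_n\in\Pi(\lambda,1/n)$ at mutual distances at least $r$.

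(ii) The argument is that of [3, Theorem 3.1]. Let $(x_n,\lambda_n)\to(x,\lambda)$, where $x_n\in K_1(x_n,\lambda_n)$ and $f(x_n,\cdot,\lambda_n)+\varepsilon_n\ge0$ on $K_2(x_n,\lambda_n)$, with $\varepsilon_n\to0^+$. Then $x\in K_1(x,\lambda)$. Each $y\in K_2(x,\lambda)$ is a limit of points $y_n\in K_2(x_n,\lambda_n)$, so $f(x,y,\lambda)\ge0$. Hence $x\in S(\lambda)$. This gives the closed graph and the second inclusion. Constant sequences give the first.

(iii) This follows from (i) and the definitions.

(iv) Let $\lambda_k\to\lambda\in N$, $x_k\in A(\lambda_k)$ and $(x_k,\lambda_k)\in C$. Choose $x_k'\in\Pi(\lambda_k,1/k)$ within $1/k$ of $x_k$. The sequence $\{x_k'\}$ is approximating at $\lambda$, so a subsequence converges to some $x\in A(\lambda)$. Then $(x,\lambda)\in C$. □

## 3 Optimization problems with equilibrium constraints (OPEC).

Here the noncompactness condition needs only one supplement.

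**Theorem 3.1** *Let* (OPEC) *be admissible.*

(i) *It is well-posed at $\lambda$ if and only if $\lambda\in N$ and $g(\cdot,\lambda)$ is constant on $A(\lambda)$.*

(ii) *$W$ is a $G_\delta$ set.*

(iii) *If $N=\Lambda$, in particular if $X$ is compact, then $W$ is dense.*

*Proof.* (i) The set $A(\lambda)$ lies in $S(\lambda)$ and contains a minimizer. So it consists of minimizers exactly when $g(\cdot,\lambda)$ is constant on it. Apply Lemma 2.1(iii).

(ii) Let $R$ be the range of $g$. Let $T$ consist of a countable dense subset of $R$ and the countably many points of $R$ that are isolated from the right in $R$. For $s<s'$ in $R$ there is $t\in T$ with $s\le t<s'$. For $t\in T$ the set $C_t=\{g\le t\}$ is closed, so its complement is a union of closed sets $C_{t,k}$, $k\in\mathbb N$. By (i),
$$N\setminus W=\bigcup_{t\in T,\ k\in\mathbb N}A^-[C_t]\cap A^-[C_{t,k}].$$
By Lemma 2.1, $W$ is a $G_\delta$ subset of the $G_\delta$ set $N$.

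(iii) Let $\lambda\notin W$. Choose $x,x'\in A(\lambda)$ and $t\in T$ with $g(x',\lambda)\le t<g(x,\lambda)$. Then $\lambda\in A^-[C_t]$. Let $x_n\to x$, where $x_n$ is an $\varepsilon_n$-solution at $\lambda_n$, $\lambda_n\to\lambda$ and $\varepsilon_n\to0^+$. If $\lambda_n\in A^-[C_t]$, then $S(\lambda_n)$ contains a point of value at most $t$, so $g(x_n,\lambda_n)\le t+\varepsilon_n$. This fails for large $n$, because $\liminf g(x_n,\lambda_n)>t$. Hence $\lambda$ is a boundary point of the closed set $A^-[C_t]$. So $\Lambda\setminus W$ is meager, and Baire's theorem applies. □

From now on the distance to the empty set is taken to be $1$.

**Example 3.1** (conclusions (ii) and (iii) are sharp). Let $P\subseteq[0,1]$ be a $G_\delta$ set, and write $[0,1]\setminus P=\bigcup_{n\ge1}H_n$ with $H_n$ closed and increasing. On the unit ball of $E$, let the lower level minimize the Lipschitz function
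$$h(x,\lambda)=\sum_{n\ge1}2^{-n}d(\lambda,H_n)\Big(\|x\|-\frac1{n+1}\Big)_+,$$
which is convex in $x$. If $\lambda\in P$, then $S(\lambda)=\{0\}$. Moreover, $h(x_k,\lambda_k)\to0$ with $\lambda_k\to\lambda$ forces $\limsup\|x_k\|\le1/(n+1)$ for every $n$. So $P\subseteq W$ for every $g$. If $\lambda\notin P$, then $S(\lambda)$ is the ball of radius $1/n$, where $n$ is the first index with $\lambda\in H_n$.

If $\dim E=\infty$, take $g=0$. For $\lambda\notin P$ the solution set is not compact, so $W=P$.

If $\dim E<\infty$ and $P$ is dense, take for $g$ a nonzero linear functional of $x$. For $\lambda\notin P$ we have $0\in A(\lambda)\setminus\mathrm{Sol}(\lambda)$, so again $W=P$.

**Remark 3.1** If $\Lambda$ is a singleton, Theorem 3.1 gives $W=N$. For solvable problems on separable spaces this is the criterion of [3, Theorem 6.3], with $g$ only lower pseudocontinuous, as suggested in [3, Remark 6.2].

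## 4 Equilibrium problems with equilibrium constraints (EPEC).

Recall that a set is *analytic* if it is the projection of a closed subset of a product of complete separable metric spaces, and *coanalytic* if its complement is analytic. In $[0,1]$ the classes of $G_\delta$, $F_{\sigma\delta}$, Borel and coanalytic sets increase strictly [10].

Let $\mathcal B$ be the family of closed balls of $X$ with positive rational radii and centers in a fixed countable dense set. Let $\mathcal L$ be such a family in $\Lambda$. Put $S^-(B)=\{\lambda\mid S(\lambda)\cap B\ne\emptyset\}$.

**Theorem 4.1** *Let* (EPEC) *be admissible. Then $W$ is coanalytic. Furthermore:*

(i) *if all $S^-(B)$, $B\in\mathcal B$, are Borel, then $W$ is Borel;*

(ii) *if they are $G_\delta$, then $W$ is $F_{\sigma\delta}$;*

(iii) *if they are closed, then $W$ is $G_\delta$ and $N\setminus W$ is meager.*

*In particular, $W$ is a dense $G_\delta$ set if $X$ is compact.*

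*Proof.* Let $I$ be the set of triples $(B,B',L)\in\mathcal B\times\mathcal B\times\mathcal L$ with $\sup_{B\times B'\times L}F<0$. We claim that
$$N\setminus W=\bigcup_{(B,B',L)\in I}A^-[B\times L]\cap S^-(B').\tag{4.1}$$
If $\lambda$ belongs to the right side, some $x\in A(\lambda)$ and $y\in S(\lambda)$ satisfy $F(x,y,\lambda)<0$. So $\lambda\in N\setminus W$. Conversely, if $\lambda\in N\setminus W$, such $x$ and $y$ exist by Lemma 2.1. By level closedness, $(x,y,\lambda)$ is interior to $B\times B'\times L$ for some triple in $I$. This proves (4.1).

Each $A^-[B\times L]$ is closed in $N$, hence $G_\delta$ in $\Lambda$. Each $S^-(B')$ is analytic, since $S$ has closed graph. As $\Lambda\setminus N$ is $F_\sigma$, formula (4.1) yields all the assertions on the class of $W$.

For the last part of (iii), keep $\lambda$, $x$ and the triple just chosen. Let $x_n\to x$ be $\varepsilon_n$-solutions at $\lambda_n\to\lambda$, with $\varepsilon_n\to0^+$. For large $n$ we have $F(x_n,y',\lambda_n)<-\varepsilon_n$ for all $y'\in B'$, so $\lambda_n\notin S^-(B')$. Thus $N\setminus W$ is covered by the boundaries of the closed sets $S^-(B')$.

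If $X$ is compact, these sets are closed and $N=\Lambda$. □

To handle semicontinuous data we need the following representation. Its point is that the sets $Y_k$ are $F_\sigma$, although the condition $\psi(\cdot,\lambda)\ge\ell_k$ is in general only a $G_\delta$ condition on $\lambda$.

**Lemma 4.1** *Let $X$ be the closed unit ball of a Banach space $E$ with separable dual. Let $\psi:X\times\Lambda\to\mathbb R$ be lsc, and convex in its first variable. There are countably many continuous affine functions $\ell_k$ and $F_\sigma$ sets $Y_k\subseteq\Lambda$ such that*
$$\psi(x,\lambda)=\sup\{\ell_k(x)\mid\lambda\in Y_k\}\qquad\text{for all }(x,\lambda)\in X\times\Lambda.$$

*Proof.* We use two standard facts [14, Chapters 1–3]. A finite lsc convex function on $X$ is continuous and subdifferentiable on $\mathrm{int}X$. Since $E^*$ is separable, it is also Fréchet differentiable on a dense subset of $\mathrm{int}X$.

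Let $k$ run over the tuples $(z,p,c,r,\eta)$ in which $z$ and $p$ belong to fixed countable dense subsets of $\mathrm{int}X$ and $E^*$, the numbers $c$, $r>0$, $\eta>0$ are rational, and $z+rX\subseteq X$. Put
$$\ell_k(x)=c+\langle p,x-z\rangle-5\eta.$$
Let $Y_k$ be the set of $\lambda$ such that
$$\psi(z,\lambda)>c-\eta r\quad\text{and}\quad\psi(z+u,\lambda)\le c+\langle p,u\rangle+\eta r\ \text{ whenever }\|u\|\le r.$$
It is the intersection of an open and a closed set, hence $F_\sigma$.

Fix $\lambda$. Write $\psi$ for $\psi(\cdot,\lambda)$ and $\tilde\psi$ for the supremum in the statement. Suppose $\lambda\in Y_k$, and let $q$ be a subgradient of $\psi$ at $z$. Then $\langle q-p,u\rangle\le2\eta r$ for $\|u\|\le r$, so $\|q-p\|\le2\eta$. Since $r\le1$ and $\|x-z\|\le2$ on $X$,
$$\psi(x)\ge\psi(z)+\langle q,x-z\rangle\ge\ell_k(x).$$
Thus $\tilde\psi\le\psi$.

Now let $\psi$ have Fréchet derivative $p_0$ at $z_0\in\mathrm{int}X$, and let $\eta>0$ be rational. Choose a rational $r>0$ with $z_0+2rX\subseteq X$ and
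$$|\psi(z_0+v)-\psi(z_0)-\langle p_0,v\rangle|\le\eta r/2\quad\text{for }\|v\|\le2r.$$
If $(z,p,c)$ is close enough to $(z_0,p_0,\psi(z_0))$, then $|\psi(z+u)-c-\langle p,u\rangle|<\eta r$ for $\|u\|\le r$, and $\ell_k(z_0)\ge\psi(z_0)-6\eta$. The first inequality gives $\lambda\in Y_k$. As $\eta$ is arbitrary, $\tilde\psi(z_0)=\psi(z_0)$.

The finite lsc convex functions $\tilde\psi$ and $\psi$ thus agree on a dense subset of $\mathrm{int}X$, and so on $\mathrm{int}X$. At a boundary point $x$, each is the limit of its values at $\tau x$ as $\tau\uparrow1$. Hence they agree on $X$. □

**Theorem 4.2** *Let* (EPEC) *be convex on a reflexive space $E$.*

(i) *$W$ is Borel.*

(ii) *If $f$ is usc, then $W$ is $F_{\sigma\delta}$.*

(iii) *If $f$ is uniformly continuous, then $W$ is $G_\delta$ and $N\setminus W$ is meager.*

*Proof.* We verify the respective hypotheses of Theorem 4.1. Fix $B\in\mathcal B$. It is convex and weakly compact.

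(i) In the weak topology, $X$ is compact and metrizable. Every norm open subset of $X\times\Lambda$ is a countable union of products of closed balls. So the set $\{(x,\lambda)\mid x\in S(\lambda)\cap B\}$ is Borel also when $X$ carries the weak topology. Its sections $S(\lambda)\cap B$ are closed and convex, hence weakly compact. By the Arsenin–Kunugui theorem [10, Theorem 18.18], a Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection. So $S^-(B)$ is Borel.

(ii) Let $\{y_j\}$ be dense in $X$. As $f$ is usc, $x\in S(\lambda)$ if and only if $f(x,y_j,\lambda)\ge0$ for all $j$. Apply Lemma 4.1 to each function $-f(\cdot,y_j,\cdot)$ and merge the resulting families. This gives
$$S(\lambda)=\{x\in X\mid\ell_k(x)\le0\text{ whenever }\lambda\in Y_k\}.$$
Call a finite set $J$ of indices inconsistent if no $x\in B$ satisfies $\ell_k(x)\le0$ for all $k\in J$. By weak compactness,
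$$\Lambda\setminus S^-(B)=\bigcup_{J\text{ inconsistent}}\ \bigcap_{k\in J}Y_k,$$
which is an $F_\sigma$ set.

(iii) Let $\lambda_n\to\lambda$ and $x_n\in S(\lambda_n)\cap B$. For $\varepsilon>0$, the closed convex set
$$\{x\in B\mid f(x,y,\lambda)\ge-\varepsilon\ \ \forall y\in X\}$$
contains $x_n$ for large $n$. These sets are nested and weakly compact, so they have a common point. Hence $\lambda\in S^-(B)$. □

## 5 Problems with a prescribed set of well-posed parameters.

In this section $E$ is separable and infinite dimensional, $X$ is its closed unit ball, $\Lambda=[0,1]$ and $K_1\equiv K_2\equiv X$.

**Lemma 5.1** *There are $e_n\in X$ and a bounded weak\* null sequence $e_n^*\in E^*$ with $e_n^*(e_m)=\delta_{nm}$. If $E$ is not reflexive, they can be chosen so that, in addition, the series $\phi_n(x)=\sum_{m\ge n}e_m^*(x)$ converges for every $x$ and defines $\phi_n\in E^*$.*

*Proof.* Take a normalized basic sequence and extend its coefficient functionals boundedly to $E$. Pass to a subsequence along which the functionals converge weak\*. The limit vanishes on all the vectors, so we may subtract it.

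If $E$ is not reflexive, James's theorem [8] provides $\theta>0$, $e_m\in X$ and a bounded sequence $x_n^*\in E^*$ such that $x_n^*(e_m)=\theta$ for $n\le m$ and $x_n^*(e_m)=0$ for $n>m$. Passing to the same subsequence in both indices, assume that $x_n^*\to x^*$ weak\*. Then $x^*(e_m)=0$ for all $m$. Put $\phi_n=(x_n^*-x^*)/\theta$ and $e_n^*=\phi_n-\phi_{n+1}$. The series telescopes, because $\phi_n\to0$ weak\*. □

Fix such a system, with the additional property if $E$ is not reflexive. Let $\mathbb N=\{1,2,\dots\}$. We write $\mathbb N^{<\mathbb N}$ for the set of finite sequences, $sm$ for the extension of $s$ by $m$, and $\alpha|k$ for the first $k$ terms of $\alpha\in\mathbb N^{\mathbb N}$. Relabel the system by a bijection $\nu:\mathbb N\cup(\mathbb N\times\mathbb N^{<\mathbb N})\to\mathbb N$:
$$a_i=e_{\nu(i)},\qquad e_{i,s}=e_{\nu(i,s)},$$
and likewise for the functionals. Put
$$t_i=e^*_{i,\emptyset},\qquad D=\Big\{\sum_ir_ia_i\ \Big|\ 0\le r_i\le2^{-i-1}\Big\},\qquad\rho(x)=d(x,D).$$
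The set $D$ is compact and convex, and $0\in D\subseteq\frac12X$. All the functionals $e^*_{i,s}$ vanish on $D$.

All our problems have the same upper-level bifunction
$$F(x,y)=\rho(y)^2-\rho(x)^2+\sum_i2^{-i}\big[t_i(x)a_i^*(y)-a_i^*(x)t_i(y)\big].\tag{5.1}$$
It is Lipschitz on $X\times X$, convex in $y$ and independent of $\lambda$. It is also monotone, since $F(x,y)=-F(y,x)$.

**Lemma 5.2** *Let $G_1,G_2,\dots\subseteq[0,1]$ have empty interiors. Let $f$ be level closed, and assume that for all $\lambda$ and $i$:*

(a) *$D\subseteq S(\lambda)$, and $\tau S(\lambda)\subseteq S(\lambda)$ for $0\le\tau\le1$;*

(b) *$t_i$ is positive at some point of $S(\lambda)$ if and only if $\lambda\in G_i$.*

*Then* (EPEC) *with the bifunction* (5.1) *is admissible, $N=[0,1]$, every individual problem is well-posed, and $W=[0,1]\setminus\bigcup_iG_i$.*

*Proof.* For $x\in D$ we have $a_i^*(x)\ge0$ and
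$$F(x,y)=\rho(y)^2-\sum_i2^{-i}a_i^*(x)t_i(y).\tag{5.2}$$
In particular $0\in\mathrm{Sol}(\lambda)$ for every $\lambda$, so the family is admissible.

Since $0\in S(\lambda)$ and $F(x,0)=-\rho(x)^2$, every $\delta$-solution, at any parameter, lies within $\sqrt\delta$ of the compact set $D$. Hence $N=[0,1]$ and $A(\lambda)\subseteq D$. If $\lambda_n\equiv\lambda$, the limit of a convergent approximating sequence lies in $S(\lambda)$, and it is a solution because $F$ is continuous. So the individual problems are well-posed.

Suppose $\lambda\notin\bigcup_iG_i$. By (b) and (5.2), $D\subseteq\mathrm{Sol}(\lambda)$. Hence $\lambda\in W$.

Suppose $\lambda\in G_i$, and put $x=2^{-i-1}a_i$. By (b) and (5.2), $x\in\mathrm{Sol}(\lambda')$ for all $\lambda'\notin G_i$. Such $\lambda'$ are dense, so $x\in A(\lambda)$. Take $y\in S(\lambda)$ with $t_i(y)>0$. For small $\tau>0$ we have $\tau y\in S(\lambda)$ and
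$$F(x,\tau y)\le\tau^2-2^{-2i-1}\tau\,t_i(y)<0.$$
Thus $x\notin\mathrm{Sol}(\lambda)$ and $\lambda\notin W$. □

**Theorem 5.1** *Let $P\subseteq[0,1]$. In each of the following cases there is an admissible* (EPEC) *with the bifunction* (5.1) *and a lower level of the stated kind, such that $N=[0,1]$, every individual problem is well-posed, and $W=P$.*

(i) *$P$ is $F_{\sigma\delta}$. The lower level minimizes a continuous function that is convex in $x$.*

(ii) *$P$ is Borel. The bifunction $f$ is level closed, and it is concave and $1$-Lipschitz in $x$.*

(iii) *$P$ is coanalytic. The lower level minimizes a Lipschitz function, not necessarily convex.*

(iv) *$P$ is coanalytic and $E$ is not reflexive. The lower level minimizes a Lipschitz function that is convex in $x$.*

*Proof.* We first write $[0,1]\setminus P=\bigcup_iG_i$ with each $G_i$ of empty interior. In case (i), this complement is a countable union of $G_\delta$ sets. Remove the rationals from each of them, and add the rational points of the complement as singletons. Padding with empty sets if necessary, we obtain $G_\delta$ sets $G_i$. In the other cases let $G_1$ and $G_2$ be the rational and irrational parts of $[0,1]\setminus P$, and let $G_i=\emptyset$ for $i\ge3$. These sets are Borel in case (ii) and analytic in cases (iii) and (iv). It remains to arrange (a) and (b) of Lemma 5.2.

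(i) Write $G_i=\bigcap_{k\ge1}O_{i,k}$ with $O_{i,k}$ open, and put $\sigma_{i,k}(\lambda)=d(\lambda,[0,1]\setminus O_{i,k})\in[0,1]$. Define $\xi_{i,k}(\lambda)=0$ for $\lambda\notin O_{i,k}$, and otherwise
$$\xi_{i,k}(\lambda)=\sum_{m\ge1}\Big(1-\Big|\frac1{\sigma_{i,k}(\lambda)}-m\Big|\Big)_+e^*_{i,(k,m)}.$$
This is a convex combination of the two functionals with $m=m_k$ and $m=m_k+1$, where $m_k=\lfloor1/\sigma_{i,k}(\lambda)\rfloor$. The maps $\xi_{i,k}$ are uniformly bounded. Each is norm continuous on $O_{i,k}$ and tends weak\* to $0$ as $\sigma_{i,k}(\lambda)\to0$. Hence $\langle\xi_{i,k}(\lambda),x\rangle$ is jointly continuous, and so is
$$h(x,\lambda)=\sum_{i,k}2^{-i-k}\big(2^{-k}t_i(x)-\langle\xi_{i,k}(\lambda),x\rangle\big)_+.$$
The function $h$ is nonnegative, and it is convex and positively homogeneous in $x$. It vanishes for $x\in D$. So its set of minimizers $S(\lambda)$ is its zero set, and (a) holds.

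If $\lambda\notin G_i$, then $\xi_{i,k}(\lambda)=0$ for some $k$, so $t_i\le0$ on $S(\lambda)$. If $\lambda\in G_i$, put
$$y=\tfrac13\Big(e_{i,\emptyset}+\sum_{k\ge1}2^{-k}\big(e_{i,(k,m_k)}+e_{i,(k,m_k+1)}\big)\Big)\in X.$$
Then $t_i(y)=\frac13$ and $\langle\xi_{i,k}(\lambda),y\rangle=2^{-k}/3$ for all $k$. The terms of $h(y,\lambda)$ with another first index vanish as well. So $y\in S(\lambda)$, and (b) holds.

(ii) and (iii). For $i=1,2$ write $G_i=\pi_i(T_i)$, where $T_i\subseteq\mathbb N^{\mathbb N}$ is closed and $\pi_i$ is continuous. In case (ii), $\pi_i$ can be taken injective, by the Lusin–Souslin theorem [10, Theorem 13.7]. The map
$$w_i(\alpha)=\sum_{k\ge0}2^{-k-1}e_{i,\alpha|k}\tag{5.3}$$
is continuous from $\mathbb N^{\mathbb N}$ into $X$, and $t_i(w_i(\alpha))=\frac12$. Let
$$C_i(\lambda)=\{0\}\cup\{r\,w_i(\alpha)\mid0\le r\le\tfrac14,\ \alpha\in T_i,\ \pi_i(\alpha)=\lambda\},$$
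$$C(\lambda)=D+C_1(\lambda)+C_2(\lambda)\subseteq X.$$
The map $C$ has properties (a) and (b). In case (ii) its values are convex.

We show that $C$ has closed graph. Let $\lambda_n\to\lambda$ and
$$x_n=v_n+\sum_{i=1,2}r_{i,n}w_i(\alpha_{i,n})\to x,$$
where $v_n\in D$, and where $\alpha_{i,n}\in T_i$ and $\pi_i(\alpha_{i,n})=\lambda_n$ whenever $r_{i,n}>0$. Passing to a subsequence, assume that $v_n\to v\in D$ and $r_{i,n}\to r_i$.

If $r_i=0$, the $i$th term tends to $0$. Suppose $r_i>0$. For each $k$,
$$e^*_{i,\alpha_{i,n}|k}(x_n)=2^{-k-1}r_{i,n}\to2^{-k-1}r_i>0.$$
The functionals form a bounded weak\* null sequence, and $x_n$ converges in norm. Therefore $\alpha_{i,n}|k$ takes only finitely many values as $n$ varies. As this holds for every $k$, a subsequence of $\{\alpha_{i,n}\}$ converges to some $\alpha_i\in T_i$. Then $\pi_i(\alpha_i)=\lambda$, and the $i$th term tends to $r_iw_i(\alpha_i)\in C_i(\lambda)$. Hence $x\in C(\lambda)$.

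In case (ii) put $f(x,y,\lambda)=-d(x,C(\lambda))$. It is concave and $1$-Lipschitz in $x$, and it is level closed because $C$ has closed graph. In case (iii) let the lower level minimize the distance from $(x,\lambda)$ to the graph of $C$. In both cases $S=C$.

(iv) Every analytic set is obtained from closed sets by the Souslin operation [10, Theorem 25.7]. So there are closed sets $H_{i,s}$ with
$$G_i=\bigcup_{\alpha\in\mathbb N^{\mathbb N}}\ \bigcap_{k\ge0}H_{i,\alpha|k}.$$
Consider, for all $i$, $s$ and $n$, the linear inequalities in $x$
$$d(\lambda,H_{i,s})\,e^*_{i,s}(x)\le0,\tag{5.4}$$
$$e^*_{i,s}(x)-2\sum_{m:\ \nu(i,sm)<n}e^*_{i,sm}(x)-2\phi_n(x)\le0.\tag{5.5}$$
The sum in (5.5) is finite. So each left side is bounded and Lipschitz on $X\times[0,1]$. Enumerate the left sides as $u_j(x,\lambda)$. Choose $c_j>0$ so that $c_ju_j$ has supremum norm and Lipschitz constant at most $2^{-j}$, and put $h=\sum_jc_j(u_j)_+$.

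Then $h$ is Lipschitz and nonnegative, and it is convex and positively homogeneous in $x$. Its set of minimizers $S(\lambda)$ consists of the $x\in X$ satisfying (5.4) and (5.5). On $D$ we have $e^*_{i,s}=0$ and $\phi_n\ge0$, so (a) holds.

Let $x\in S(\lambda)$ and $e^*_{i,s}(x)>0$. By (5.4), $\lambda\in H_{i,s}$. Since $\phi_n(x)\to0$, inequality (5.5) with large $n$ gives $e^*_{i,sm}(x)>0$ for some $m$. Starting from $t_i(x)>0$ and repeating this step, we obtain $\alpha$ with $\lambda\in H_{i,\alpha|k}$ for all $k$. Hence $\lambda\in G_i$.

Conversely, let $\lambda\in\bigcap_kH_{i,\alpha|k}$, and define $y=w_i(\alpha)$ by (5.3). All coordinates of $y$ are nonnegative, and only those with indices $(i,\alpha|k)$ are nonzero. So (5.4) holds, and (5.5) holds at every other index. At the index $(i,\alpha|k)$, the coordinate of $y$ is twice its coordinate at $(i,\alpha|(k+1))$. The latter is counted either in the finite sum or in $\phi_n(y)$. So (5.5) holds there too. Thus $y\in S(\lambda)$ and $t_i(y)=\frac12$, which proves (b). □

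**Remark 5.1** Let $E$ be reflexive and let $P$ be Borel but not $F_{\sigma\delta}$. Then the map $S$ of case (ii) is not the solution map of any usc bifunction that is concave in $x$. Otherwise the proof of Theorem 4.2(ii), together with Theorem 4.1(ii), would make $W$ an $F_{\sigma\delta}$ set. So level closedness yields convex problems that cannot be rewritten as semicontinuous convex ones.

## 6 Classification and limits of the noncompactness criteria.

**Theorem 6.1** *Let $E\ne\{0\}$ be a separable Banach space. The sets $W\subseteq[0,1]$ arising from families that are convex on $E$ (Definition 2.2) are exactly the following.*

| Family | $\dim E<\infty$ | $E$ reflexive, $\dim E=\infty$ | $E$ not reflexive |
|---|---|---|---|
| (OPEC) | dense $G_\delta$ | $G_\delta$ | $G_\delta$ |
| (EPEC), $f$ Lipschitz | dense $G_\delta$ | $G_\delta$ | coanalytic |
| (EPEC), $f$ continuous | dense $G_\delta$ | $F_{\sigma\delta}$ | coanalytic |
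| (EPEC), $f$ usc | dense $G_\delta$ | $F_{\sigma\delta}$ | coanalytic |
| (EPEC), $f$ level closed | dense $G_\delta$ | Borel | coanalytic |

*The table is unchanged if $g$ is required to be linear, and $F$ to be Lipschitz, monotone, convex in $y$ and independent of $\lambda$.*

*Proof.* Theorems 3.1, 4.1 and 4.2 show that $W$ belongs to the listed class. Example 3.1 realizes the $G_\delta$ and dense $G_\delta$ entries. It does so also for (EPEC), with $F(x,y)=g(y)-g(x)$. Parts (i), (ii) and (iv) of Theorem 5.1 realize the remaining entries. □

**Corollary 6.1** *For a separable Banach space $E\neq\{0\}$ the following are equivalent.*

(i) *$E$ is reflexive.*

(ii) *$W$ is Borel for every* (EPEC) *that is convex on $E$.*

(iii) *$W$ is $G_\delta$ for every such family with Lipschitz $f$ and $F$.*

(iv) *Every such family with Lipschitz $f$ and $F$ that satisfies the noncompactness condition at all parameters is well-posed at some parameter.*

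*Proof.* Theorem 4.2 shows that (i) implies the other statements. If (i) fails, apply Theorem 5.1(iv) with a non-Borel coanalytic set $P$, and with $P=\emptyset$. □

We finally show that the noncompactness condition cannot be repaired by other Borel conditions on the same sets. Let $\mathcal F(X)$ be the space of closed subsets of $X$. Give it the Effros $\sigma$-algebra, generated by the families $\{C\mid C\cap U\neq\emptyset\}$ with $U$ open. A *Borel criterion* for a given family is a Borel set $\mathcal T\subseteq\Lambda\times\mathcal F(X)^{\mathbb N}$ such that
$$\lambda\in W\iff\big(\lambda,\{\mathrm{cl}\,\Pi(\lambda,1/n)\}_n\big)\in\mathcal T.$$
The set $\mathcal T$ may depend on the family. Conditions on diameters, on measures of noncompactness and on Hausdorff distances between the sets $\Pi(\lambda,1/n)$ are all of this form.

**Corollary 6.2** *On the unit ball of every separable infinite dimensional Banach space $E$ there is an admissible* (EPEC), *with $\Lambda=[0,1]$ and Lipschitz $f$ and $F$, that has no Borel criterion. It can be chosen convex on $E$ if and only if $E$ is not reflexive.*

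*Proof.* For open $U\subseteq X$, the set $\{\lambda\mid\Pi(\lambda,\delta)\cap U\ne\emptyset\}$ is the trace on $[0,1]$ of a union of closed intervals of length $2\delta$. Such a union differs from the union of their interiors by a countable set. So $\lambda\mapsto\mathrm{cl}\,\Pi(\lambda,\delta)$ is Borel, and a Borel criterion forces $W$ to be Borel. Conversely, if $W$ is Borel, then $W\times\mathcal F(X)^{\mathbb N}$ is a Borel criterion. Now apply Theorem 5.1(iii) and (iv) with $P$ not Borel, and Theorem 4.2(i). □

**Remark 6.1** (i) Adding continuity at $\lambda$ of a marginal function, or of any other map from $\Lambda$ into a metric space, does not help, since continuity sets are $G_\delta$. Corollary 6.2 does not exclude conditions that involve the exact solution set, such as Lemma 2.1(iii).

(ii) The diameter criteria of [3, Theorems 5.2 and 6.2] are not affected. If $\mathrm{Sol}(\lambda)\ne\emptyset$ and $\mathrm{diam}\,\Pi(\lambda,\delta)\to0$, then every approximating sequence at $\lambda$ converges to the unique solution.

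(iii) The families of Theorem 5.1 can also be read as single-level problems, with bifunction (5.1) and constraints $K_1=K_2=S(\lambda)$. The proof of Lemma 5.2 gives the same set $W=P$. All hypotheses of [3, Theorem 3.3(ii)] then hold except the lower semicontinuity of $K_2$. Example 3.7 of [3] shows that without this hypothesis the conclusion can fail at one parameter. By Theorem 5.1(iv), in a nonreflexive separable space it can fail on an arbitrary analytic set of parameters, even with convex constraint sets.

## References

[1] L. Q. Anh and N. V. Hung, *Levitin–Polyak well-posedness for strong bilevel vector equilibrium problems and applications to traffic network problems with equilibrium constraints*, Positivity, 22 (2018), pp. 1223-1239.

[2] L. Q. Anh and N. V. Hung, *Stability of solution mappings for parametric bilevel vector equilibrium problems*, Comput. Appl. Math., 37 (2018), pp. 1537-1549.

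[3] L. Q. Anh, P. Q. Khanh and D. T. M. Van, *Well-posedness without semicontinuity: from parametric quasiequilibria to optimization with equilibrium constraints*, manuscript.

[4] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372.

[5] Y. P. Fang, R. Hu and N. J. Huang, *Well-posedness for equilibrium problems and for optimization problems with equilibrium constraints*, Comput. Math. Appl., 55 (2008), pp. 89-100.

[6] M. K. Fort, Jr., *Points of continuity of semi-continuous functions*, Publ. Math. Debrecen, 2 (1951), pp. 100-102.

[7] M. Furi and A. Vignoli, *About well-posed optimization problems for functionals in metric spaces*, J. Optim. Theory Appl., 5 (1970), pp. 225-229.

[8] R. C. James, *Weak compactness and reflexivity*, Israel J. Math., 2 (1964), pp. 101-119.

[9] R. Kaufman, *Topics on analytic sets*, Fund. Math., 139 (1991), pp. 215-229.

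[10] A. S. Kechris, *Classical Descriptive Set Theory*, Graduate Texts in Mathematics 156, Springer, New York, 1995.

[11] M. B. Lignola and J. Morgan, *Well-posedness for optimization problems with constraints defined by variational inequalities having a unique solution*, J. Glob. Optim., 16 (2000), pp. 57-67.

[12] J. Morgan and V. Scalzo, *Discontinuous but well-posed optimization problems*, SIAM J. Optim., 17 (2006), pp. 861-870.

[13] A. Moudafi, *Proximal methods for a class of bilevel monotone equilibrium problems*, J. Glob. Optim., 47 (2010), pp. 287-292.

[14] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin, 1993.

[15] A. N. Tikhonov, *On the stability of the functional optimization problem*, USSR Comput. Math. Math. Phys., 6 (1966), pp. 28-33.

[16] T. Zolezzi, *Well-posedness criteria in optimization with application to the calculus of variations*, Nonlinear Anal., 25 (1995), pp. 437-453.
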